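# A Polynomial-Time PAExact Booster with Query Complexity Linear in log(1/η)

Claude

*Autonomous unpublished manuscript*

## Abstract

Bshouty showed that a polynomial-time PAC learner with constant error and sample size $V$ can be boosted to a PAExact learner whose error after $d$ equivalence queries is $2^{-\tilde\Omega((d/V)^{1/3})}$. He also gave classes on which the error remains at least $2^{-O(d/V)}$. We raise the exponent of $d$ from $1/3$ to the optimal value $1$, keeping polynomial time and deterministic hypotheses.

On $\{0,1\}^n$ our booster achieves error
$$\eta=2^{-\tilde\Omega\left(\max\left\{\frac{d}{Vn},\ \sqrt{\frac dV}\right\}\right)},$$
and we prove that its query complexity is optimal among black-box boosters, up to logarithmic factors. On $\mathbb R^n$ a second booster achieves error $2^{-d/p}$, where $p$ is polynomial in the problem size. For classes of VC-dimension $V$ with an efficient consistency algorithm, we also obtain the optimal mistake probability $O(V/t)$ at trial $t$ of the prediction model, with time polynomial in $\log t$ per trial.

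## 1 Introduction

A PAExact learner proposes hypotheses and receives counterexamples. Each counterexample is drawn from an unknown distribution, conditioned on the hypothesis being wrong. Rare errors are therefore as easy to observe as common ones, and exponentially small error is within reach in polynomial time. The question is how many queries this takes.

Write $L=\lceil\log(1/\eta)\rceil$. Bshouty [B] proved that a polynomial-time PAC learner with sample size $V$ yields error $\eta$ in polynomial time from $\tilde O(VL^3)$ queries. He proved a lower bound of $\Omega(VL)$ and asked for the gap to be narrowed. We show that the true dependence on $L$ is linear.

For domains $X\subseteq\{0,1\}^n$ we give a polynomial-time booster that succeeds with probability $1-\delta$ after
$$O\Big(\big(V+\log\tfrac L\delta\big)\,L\,\min\{n,L\}\Big)$$
queries (Corollary 1). This improves on [B] for all values of the parameters. In particular, halving the error costs $\tilde O(Vn)$ queries however small the error already is. The factor $\min\{n,L\}$ cannot be avoided by a booster that only runs the given learner on counterexamples it has received. Such a booster needs $\Omega(VL\min\{n,L\}/\log^2(2VL))$ queries (Theorem 4).

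The first booster relies on the domain being finite. For $X\subseteq\mathbb R^n$ we give a different one, which also runs the learner on randomly labeled data. It takes polynomial time and
$$\mathrm{poly}(I_f)\cdot\log\frac1{\eta\delta}$$
queries, where $I_f$ is the problem size (Theorem 2). The lower bound of [B] is for a class on a real domain, so the dependence on $\eta$ is optimal among all algorithms.

The main result of [B] also has a version for probabilistic prediction. For classes with an efficient consistency algorithm, we improve that version to the optimal rate (Theorem 3).

Section 2 fixes the models, and Section 3 discusses earlier work. Sections 4 and 5 contain the two boosters, Section 6 the prediction algorithm, and Section 7 the lower bound. Section 8 lists what remains open.

## 2 Learning Models and Definitions

The target $f:X\to\{0,1\}$ belongs to a class $C$, and $D$ is an unknown distribution on $X$. We write $\mathrm{err}(h)=D(h\ne f)$. The function $h\oplus F$ is $h$ with its values flipped on the set $F$. Logarithms are in base 2, and we make the usual measurability assumptions.

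The problem size $I_f$ is a known bound on $n$ and on the size of $f$. Over $\mathbb R^n$, algorithms and circuits use $+,-,\times,/$ and comparisons at unit cost.

**PAC** [V84]. A learner $\mathcal A$ receives $m_{\mathcal A}(\varepsilon,\delta)$ independent labeled examples. For every $f\in C$ and every $D$, it outputs with probability at least $1-\delta$ a circuit of error at most $\varepsilon$. We say that $C$ is *learnable with sample size $V$* if a polynomial-time learner achieves a constant error below $1/2$, with constant positive probability, from $V$ examples.

**PAExact** [BJT02]. The query $\mathrm{EQ}_D(h)$ returns $(x,f(x))$, with $x$ drawn afresh from $D$ conditioned on $h\ne f$. If $\mathrm{err}(h)=0$ it returns YES, in which case our algorithms stop and output $h$. Our algorithms toss coins, but every hypothesis they submit or output is a deterministic circuit. The lower bound also allows *randomized* hypotheses [BG02]. For these, $x$ is returned with probability proportional to $D(x)\Pr[h(x)\neq f(x)]$.

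**Probabilistic Prediction (PP)** [HLW94]. At each trial the learner receives a fresh $x\sim D$, predicts its label, and then sees $f(x)$. Predicting with $h$ until a mistake occurs simulates $\mathrm{EQ}_D(h)$. Thus our query bounds are also mistake bounds in this model.

We use three published results.

**Fact 1** [VC71, BEHW89]. *Consider a class of VC-dimension $v\ge1$ and any distribution.*

*(a) With probability at least $1-\beta/4$, a sample of size $\mathrm{poly}(v,1/\beta)$ estimates the means of all members of the class to within $\beta$.*

*(b) For every constant $a>0$, a sample of size $O(v)$ ensures with probability at least $1-a$ that all members consistent with it have error at most $a$.*

**Fact 2** [GJ95]. *Suppose a family of sets has $p$ real parameters, and membership can be decided from the parameters and the point with $t$ arithmetic operations and comparisons. Then its VC-dimension is $O(pt)$.*

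**Fact 3** [AHLZ24]. *Let $C$ have VC-dimension $V\ge1$. Split $k$ examples into three equal parts, discarding the remainder, and run the same consistency algorithm for $C$ on each. The majority of the three outputs has expected error at most $c_0V/(k+1)$, for an absolute constant $c_0$.*

We also need high confidence at an additive cost.

**Lemma 1.** *Let $\alpha=1/200$. If $C$ is learnable with sample size $V$, then it has a polynomial-time learner with $m_{\mathcal A}(\alpha,\delta)=O(V+\log(1/\delta))$.*

**Proof.** Boosting with constant parameters [S90] gives a learner that has error at most $\alpha/4$ with probability at least $1/2$, from $V'=O(V)$ examples. Draw $N\ge2V'$ examples. Run this learner $t=\lceil\log(2/\delta)\rceil$ times, each time on $V'$ positions chosen uniformly with replacement. Return the hypothesis with the fewest errors on the sample.

The learner's guarantee applies to the empirical distribution. So with probability at least $1-\delta/2$, the returned hypothesis makes at most $\alpha N/4$ errors on the sample.

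Given its positions, each hypothesis is independent of at least $N/2$ of the examples. If its true error exceeds $\alpha$, the Chernoff bound shows that it makes at most $\alpha N/4$ errors with probability at most $e^{-\alpha N/16}$. It suffices to take $N\ge(16/\alpha)\ln(2t/\delta)$. $\square$

## 3 Previous and New Results

### 3.1 Error rate in PAExact

Bshouty and Gavinsky [BG02] proved that PAC and PAExact learnability coincide, and reached exponentially small error with randomized hypotheses. Bshouty [B] reduced the number of queries to $\tilde O(VL^3)$ and used deterministic hypotheses. Głuch and Urbanke [GU21] later obtained $V\cdot\mathrm{poly}(L)$ queries for classes of VC-dimension $V$, with a higher power of $L$. Our bounds are $\tilde O(VnL)$ on $\{0,1\}^n$ and $\mathrm{poly}(I_f)\,L$ on $\mathbb R^n$.

Other work on random counterexamples bounds the cost of exact learning by $\log|C|$ or by the Littlestone dimension [AD17, BLMMN26]. It does not give polynomial-time reductions to PAC learning. The distinction matters already on $\{0,1\}^n$. There the halving algorithm learns exactly with $O(Vn)$ queries, but if one-way functions exist, efficient PAC learning does not imply efficient exact learning [B94].

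### 3.2 The PP model

Haussler, Littlestone and Warmuth [HLW94] showed that the optimal mistake probability at trial $t$ is $\Theta(V/t)$ for VC-dimension $V$. Their algorithm keeps all the examples, as do the optimal PAC learners of [H16, AHLZ24, H25]. With time polynomial in $\log t$ per trial, Bshouty [B04] obtained $\mathrm{poly}(\log t)/t$ for every PAC-learnable class. For classes with an efficient consistency algorithm, [B] gives error $\eta$ after $\tilde O(VL^3)$ mistakes. Under the latter assumption we obtain mistake probability $O(V/t)$ and $O(VL)$ expected mistakes.

### 3.3 Sources of the techniques

The outer loop that repeatedly reduces the error comes from [B]. So does the mixing of counterexamples to $h$ with counterexamples to a partly flipped $h$. Our counters are a variant of the clipped votes of [GU21], and isolation by hashing is due to Valiant and Vazirani [VV86]. The new point in Section 4 is that a hashed query samples from a *truncation* of $D$, whose total mass is at most $2^n$.

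Turning a learner into a test that rejects random labels is standard in work on refutation [DLS14, V17, KL18]. Evaluating a position by random playouts is familiar from online learning [CS11, RSS12]. A related potential, based on shattering probabilities under a known distribution, appears in [GHMS23]. Section 5 combines the first two ideas into an efficiently computable potential that limits the number of corrections a hypothesis can need. Section 6 uses boosting by filtering in the style of [F95].

## 4 The New Booster

Throughout this section $X\subseteq\{0,1\}^n$ and $\alpha=1/200$.

### 4.1 Refining the Hypothesis

Suppose $\mathrm{err}(h)\le\epsilon$, where $\epsilon\le1$ is a power of two. We look for a set $B$ that contains most errors of $h$, and whose intersection with $G=\{x:h(x)=f(x)\}$ has probability at most $\epsilon/4$.

Ordinary boosting shrinks the probability of the wrongly included points by a constant factor per round. Going from $1$ to $\epsilon$ then takes $\log(1/\epsilon)$ rounds. We measure these points instead by
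$$\mu(x)=\min\{1,\ D(x)/\epsilon\}.$$
The total mass of $\mu$ is at most $\min\{2^n,1/\epsilon\}$, so $O(n)$ rounds suffice to make it small. The truncation loses nothing at the end, because
$$\mu(S)<1\quad\Longrightarrow\quad D(S)=\epsilon\,\mu(S).\tag{1}$$
Indeed, such a set contains no point with $\mu(x)=1$.

**Refine$(h,\epsilon,\delta')$**

1. Set $\ell=\min\{n,\log(1/\epsilon)\}+3$, $r=16\ell$, and $u_0(x)=\ell$ for all $x$.
2. For $j=1,\dots,r$:
   - Generate $m_{\mathcal A}(\alpha,\delta')$ independent examples, each as follows. With probability $1/2$, ask $\mathrm{EQ}_D(h)$. Otherwise ask a *hashed query*: choose a fresh uniformly random affine map $a:\mathbb F_2^n\to\mathbb F_2^{\ell+r}$ and ask $\mathrm{EQ}_D(h\oplus F)$, where
   $$F=\{x:\text{the first }u_{j-1}(x)\text{ bits of }a(x)\text{ are }0\}.$$
   - Run $\mathcal A$ on these examples to obtain $g_j$, and define
   $$u_j(x)=\begin{cases}u_{j-1}(x)+1&\text{if }g_j(x)=h(x),\\ \max\{u_{j-1}(x)-1,\,0\}&\text{otherwise.}\end{cases}$$
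3. Return $h\oplus B$, where $B$ is the set of $x$ with $u_{j-1}(x)=0$ for at least $r/2$ of the indices $j\in\{1,\dots,r\}$.

The counters are not stored in a table. A circuit computes $u_j(x)$ from $h(x),g_1(x),\dots,g_j(x)$.

For the analysis, replace any answer YES by a fixed correctly labeled example and let the run continue. The actual algorithm stops with error zero at that moment, so this can only increase the failure probability.

Given the earlier rounds, the examples of round $j$ are independent and identically distributed. Call the round *good* if $g_j$ has error at most $\alpha$ under their distribution. This has probability at least $1-\delta'$. In a good round, $g_j$ has error at most $2\alpha$ on the answers to each of the two kinds of query. Define
$$W_j=\sum_{x\in G}\mu(x)\,2^{-u_j(x)}.$$

**Claim 4.1.** *If $W_{j-1}\le1/8$, a hashed query in round $j$ returns each $x\in G$ with probability at least $\frac14\mu(x)2^{-u_{j-1}(x)}$.*

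**Claim 4.2.** *If all rounds are good, then $W_j\le1/8$ for all $j$, and $D(B\cap G)\le\epsilon/4$.*

**Claim 4.3.** *If all rounds are good, then $D(\{h\ne f\}\setminus B)\le\epsilon/4$.*

**Proof of Claim 4.1.** We may assume $D(x)>0$. The events $x'\in F$ are pairwise independent and have probabilities $2^{-u_{j-1}(x')}$. Let $Z=\mu\big((F\cap G)\setminus\{x\}\big)$. Then $E[Z\mid x\in F]\le W_{j-1}\le1/8$. So, given $x\in F$, we have $Z<1$ with probability at least $7/8$.

If $x\in F$ and $Z<1$, then $x$ is an error of $h\oplus F$, and (1) gives
$$\mathrm{err}(h\oplus F)\le\mathrm{err}(h)+D(x)+\epsilon Z\le2\epsilon+D(x).$$
The teacher then returns $x$ with probability at least $D(x)/(2\epsilon+D(x))\ge\mu(x)/3$. Finally, $\frac78\cdot\frac13\ge\frac14$. $\square$

**Proof of Claim 4.2.** We have $W_0\le2^{-\ell}\min\{2^n,1/\epsilon\}=1/8$. Assume $W_{j-1}\le1/8$. The term of $x\in G$ is halved if $g_j(x)=f(x)$, and is at most doubled otherwise. Since the round is good, Claim 4.1 gives
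$$\sum_{x\in G:\ g_j(x)\ne f(x)}\mu(x)2^{-u_{j-1}(x)}\le4\cdot2\alpha.$$
Hence
$$W_j\le\tfrac12W_{j-1}+\tfrac32\cdot8\alpha\le\tfrac1{16}+12\alpha<\tfrac18.$$

Every $x\in B$ satisfies $\sum_{j=1}^r2^{-u_{j-1}(x)}\ge r/2$. Therefore $\mu(B\cap G)\le\frac2r\sum_{j=1}^rW_{j-1}\le\frac14$. Now apply (1). $\square$

**Proof of Claim 4.3.** We may assume $\mathrm{err}(h)>0$. Let $P$ be $D$ conditioned on $h\ne f$. For an error $x$ of $h$, let $b(x)$ be the number of rounds with $g_j(x)\ne f(x)$. Since all rounds are good, $E_P[b]\le2\alpha r$.

The counter of $x$ increases exactly $b(x)$ times, so it decreases at most $\ell+b(x)$ times. It changes in every round that it enters with a positive value. There are thus at most $\ell+2b(x)$ such rounds. If $x\notin B$, there are more than $r/2$ of them. By Markov's inequality,
$$P(X\setminus B)\le\frac{\ell+4\alpha r}{r/2}=\frac18+8\alpha<\frac14.\qquad\square$$

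**Lemma 2.** *If $\mathrm{err}(h)\le\epsilon$, then with probability at least $1-r\delta'$ the output of Refine has error at most $\epsilon/2$.*

**Proof.** With this probability all rounds are good. The errors of $h\oplus B$ are the points of $B\cap G$ and the errors of $h$ outside $B$. Claims 4.2 and 4.3 bound these two sets. $\square$

### 4.2 The Algorithm and its Analysis

Set $\delta'=\delta/(16L(L+3))$ and start with $h\equiv0$. For $i=0,\dots,L-1$, replace $h$ by Refine$(h,2^{-i},\delta')$. Output the last hypothesis.

**Theorem 1 (Correctness and Efficiency).** *With probability at least $1-\delta$ the output has error at most $\eta$. The algorithm asks at most*
$$16\,L\,(\min\{n,L\}+3)\;m_{\mathcal A}\!\left(\frac1{200},\frac{\delta}{16L(L+3)}\right)$$
*queries, all with deterministic hypotheses. If $\mathcal A$ runs in polynomial time, the algorithm runs in time $\mathrm{poly}(I_f,L,\log(1/\delta))$.*

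**Proof.** There are $L$ calls to Refine, each with at most $16(\min\{n,L\}+3)$ rounds. This gives the number of queries. Lemma 2 and a union bound give error at most $2^{-L}\le\eta$.

Every circuit built in a call consists of one copy of $h$, at most $r$ outputs of $\mathcal A$, and $\mathrm{poly}(n,r)$ further gates. Circuit sizes therefore grow additively from call to call, and they remain polynomial. $\square$

Together with Lemma 1, this gives our main result for Boolean domains.

**Corollary 1.** *If a class on $\{0,1\}^n$ is learnable with sample size $V$, then it is PAExact-learnable in polynomial time, with deterministic hypotheses, from*
$$O\Big(\big(V+\log\tfrac L\delta\big)\,L\,\min\{n,L\}\Big)$$
*queries.*

For a learner with error $1/2-\gamma$, one can substitute into Theorem 1 the sample bound of [F95, Corollary 3.3], as is done in [B, Theorem 3]. This replaces $V$ in Corollary 1 by $(V/\gamma^2)\log^2(V/\gamma)$. If all nonzero probabilities of $D$ are at least $2^{-b}$, then taking $L=b+1$ gives error zero.

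## 5 A Booster for Real Domains

Now let $X\subseteq\mathbb R^n$, and let $C$ be learnable with sample size $V$. We will run the learner on samples that no member of $C$ fits. To make this well defined, we stop the learner and its hypotheses at their polynomial time bounds. Any computation that is stopped or is invalid returns the constant $0$.

### 5.1 Refining the Hypothesis

**Lemma 3.** *For some $m=O(V)$ there is a randomized polynomial-time test on lists of $m$ labeled points with the following properties.*

1. *Every list labeled by $f$ is accepted with probability at least $7/8$.*
2. *For any points, if the $m$ labels are independent and uniform, the list is accepted with probability at most $1/8$.*

**Proof.** By Lemma 1, some learner has error at most $1/4$ with probability at least $7/8$, from $V'=O(V)$ examples. Let $m=\max\{8V',67\}$. Run this learner on $V'$ positions of the list, chosen uniformly with replacement. Accept if its output agrees with at least $3m/4$ entries.

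Property 1 is the learner's guarantee for the empirical distribution. For property 2, condition on the chosen positions, their labels and the learner's coins. This fixes the hypothesis and leaves the other labels uniform. Acceptance requires at least $5m/8$ agreements among at most $m$ uniform labels, which has probability at most $e^{-m/32}\le1/8$. $\square$

The plan is to build a correctly labeled list $T$ out of counterexamples, while keeping small the probability that a random completion of $T$ is accepted. By property 1, such a list cannot reach length $m$. The supply of suitable counterexamples must therefore run out.

Let $\epsilon=\mathrm{err}(h)>0$, let $P$ be $D$ conditioned on $h\ne f$, and put $\beta=1/(12m)$. A *playout* $\omega$ consists of $m$ independent points from $P$, $m$ independent uniform labels, and the random choices of the test. It costs $m$ queries $\mathrm{EQ}_D(h)$.

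For a list $T$ of $i\le m$ labeled points, let $R(T,\omega)\in\{0,1\}$ be the result of the test on $T$ followed by entries $i+1,\dots,m$ of $\omega$. Put $\Phi(T)=E_\omega R(T,\omega)$. Lemma 3 gives
$$\Phi(\emptyset)\le\tfrac18,\qquad\Phi(T)\ge\tfrac78\ \text{ if }|T|=m\text{ and }T\text{ is labeled by }f.\tag{2}$$
Write $T\cdot(x,y)$ for $T$ with $(x,y)$ appended. For $|T|<m$, the definition gives
$$\Phi(T)=E_{x\sim P,\ y\text{ uniform}}\ \Phi(T\cdot(x,y)).\tag{3}$$

Let $\hat\Phi(T)$ be the average of $R(T,\omega)$ over $K$ independent playouts, which are drawn once and then fixed. Call $\hat\Phi$ *accurate* if $|\hat\Phi(T)-\Phi(T)|\le\beta$ for all $T$.

The sets $\{\omega:R(T,\omega)=1\}$ are described by $m(n+1)+1$ real parameters, and membership in them is decided in polynomial time. By Facts 2 and 1(a), some $K=\mathrm{poly}(I_f)$ makes $\hat\Phi$ accurate with probability at least $1-\beta/4$. These sets do not involve $h$, so $K$ depends neither on the size of $h$ nor on $\epsilon$.

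For $|T|<m$, let $y_T(x)$ be the label $y$ that minimizes $\hat\Phi(T\cdot(x,y))$, with ties resolved to $0$. Define
$$B_T=\{x:\hat\Phi(T\cdot(x,y_T(x)))\le\hat\Phi(T)+4\beta\},\qquad g_T(x)=\begin{cases}1-y_T(x)&x\in B_T,\\ h(x)&x\notin B_T.\end{cases}$$

**RefineReal$(h)$**

1. Draw the $K$ playouts. Set $T=\emptyset$ and $s=1+\lceil(4/\beta)\ln(4m/\beta)\rceil$.
2. While $|T|<m$, ask $\mathrm{EQ}_D(g_T)$ $s$ times. If no answer lies in $B_T$, return $g_T$. Otherwise append to $T$ the first answer that lies in $B_T$.
3. Return $h$.

**Claim 5.1.** *If $\hat\Phi$ is accurate, then $P(B_T)\ge\beta$ whenever $|T|<m$, and step 3 is not reached.*

**Proof.** For $x\notin B_T$, both labels satisfy $\Phi(T\cdot(x,y))>\Phi(T)+2\beta$. By (3),
$$\Phi(T)\ge(1-P(B_T))(\Phi(T)+2\beta).$$
Hence $P(B_T)\ge2\beta/(1+2\beta)\ge\beta$.

A counterexample $x\in B_T$ to $g_T$ has $f(x)=y_T(x)$. Appending it raises $\Phi$ by at most $6\beta$. After $m$ such steps we would have a correctly labeled list with $\Phi\le1/8+6\beta m=5/8$, contrary to (2). $\square$

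**Lemma 4.** *RefineReal$(h)$ asks at most $m(K+s)$ queries, and its output has expected error at most $(1-\beta/4)\,\mathrm{err}(h)$.*

**Proof.** An answer YES gives error zero, so consider a visited list $T$ with $\mathrm{err}(g_T)>0$. Let $p_T$ be the probability that an answer to $\mathrm{EQ}_D(g_T)$ lies in $B_T$. Since $g_T=h$ outside $B_T$,
$$(1-p_T)\,\mathrm{err}(g_T)=\epsilon\,(1-P(B_T))\le\epsilon.\tag{4}$$
The hypothesis $g_T$ is returned with probability $(1-p_T)^s$. This visit therefore contributes at most $\epsilon(1-p_T)^{s-1}$ to the expected error. There are at most $m$ visits, so those with $p_T>\beta/4$ contribute at most
$$m\epsilon(1-\beta/4)^{s-1}\le\epsilon\beta/4.$$

By (4), every other output, including $h$, has error at most $\epsilon/(1-\beta/4)$. If $\hat\Phi$ is accurate, Claim 5.1 improves this to $\epsilon(1-\beta)/(1-\beta/4)$. These outputs therefore contribute at most
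$$\epsilon\,\frac{(1-\beta)+\beta/4}{1-\beta/4}\le\epsilon\,(1-\beta/2).$$
Adding the two contributions proves the lemma. $\square$

### 5.2 The Algorithm and its Analysis

**Theorem 2.** *Every polynomial-time PAC-learnable class on $X\subseteq\mathbb R^n$ can be learned to error $\eta$, with probability at least $1-\delta$, from*
$$\mathrm{poly}(I_f)\cdot\log\frac1{\eta\delta}$$
*equivalence queries with deterministic hypotheses, for all $\eta,\delta\in(0,1/2]$. The running time is $\mathrm{poly}(I_f,L,\log(1/\delta))$.*

**Proof.** Start from $h\equiv0$ and apply RefineReal $\lceil(4/\beta)\ln(1/(\eta\delta))\rceil$ times. By Lemma 4 the expected final error is at most $\eta\delta$. Markov's inequality gives the stated guarantee.

The numbers $m,K,s$ and $1/\beta$ are polynomial in $I_f$. Once the playouts are fixed, $g_T$ is a deterministic circuit made of one copy of $h$ and $\mathrm{poly}(I_f)$ further gates. So circuit sizes grow additively, and the running time is polynomial. $\square$

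## 6 The Optimal Rate in the PP Model

In this section $C$ has VC-dimension $V\ge1$. We assume a deterministic polynomial-time algorithm that finds a member of $C$ consistent with any sample labeled by $f$.

To *filter* $N$ trials with a weight $w:X\to[0,1]$ means to accept each example with probability $w(x)$, and to keep the first few accepted ones. Given their number, the kept examples are independent and have distribution proportional to $wD$.

By Fact 1(b), fix $s=O(V)$, with $s\ge20$, such that the following holds under any distribution. The largest error of a member of $C$ consistent with $s$ examples has expectation at most $1/128$.

**Claim 6.1.** *Filter $N$ trials with weight $w$, keeping at most $s$ examples. Let $W=E_D[w]$, and let $\xi$ be the supremum of $E_D[w\mathbf 1_{g\ne f}]$ over all $g\in C$ consistent with the kept examples. Then $E\xi\le W/64+2s/N$.*

**Proof.** Always $\xi\le W$, so we may assume $W>2s/N$. Then fewer than $s$ examples are accepted with probability at most $e^{-s/4}\le1/128$. Given that $s$ are kept, the expectation of $\xi$ is at most $W/128$. $\square$

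**Lemma 5.** *Given $h$ and $N\ge20$, one can observe at most $4N$ trials and construct $h'$ with*
$$E[\mathrm{err}(h')]\le\mathrm{err}(h)/16+O(V/N).$$
*Each trial takes one evaluation of $h$ and $\mathrm{poly}(I_f,\log N)$ further time. The circuit $h'$ adds $\mathrm{poly}(I_f,\log N)$ gates to $h$.*

**Proof.** Let $\epsilon=\mathrm{err}(h)$ and $r=\lceil\log_{4/3}N\rceil+1\le N$.

*Step 1.* Keep the first $s$ errors of $h$ among $N$ trials, and call this sample $S$. Let $\xi$ be the supremum of $D(g\ne f,\ h\ne f)$ over $g\in C$ consistent with $S$. Claim 6.1 gives $E\xi\le\epsilon/64+2s/N$.

*Step 2.* Set $v_0\equiv1/N$. For $j=1,\dots,r$, filter $\lceil N/r\rceil$ trials with weight $w_j=v_{j-1}\mathbf 1[v_{j-1}\le1]$, keeping at most $s$ examples. Find $g_j\in C$ consistent with these examples and with $S$. If $v_{j-1}(x)>1$, put $v_j(x)=v_{j-1}(x)$. Otherwise obtain $v_j(x)$ by multiplying $v_{j-1}(x)$ by $2/3$ if $g_j(x)=f(x)$, and by $8/3$ if not. These weights can be computed on any labeled example.

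We have
$$E_D[v_j]-E_D[v_{j-1}]=-\tfrac13E_D[w_j]+2E_D[w_j\mathbf 1_{g_j\ne f}].$$
By Claim 6.1 this has expectation at most $4sr/N$. So $E_D[v_r]$ has expectation at most $5sr^2/N$.

Let $F$ be the majority of $g_1,\dots,g_r$. If $F(x)\ne f(x)$, then $v_r(x)>1$. Otherwise all $r$ updates would have been applied, giving $v_r(x)\ge(4/3)^r/N>1$. It follows that $E[\mathrm{err}(F)]\le5sr^2/N$. Also $D(F\ne f,\ h\ne f)\le2\xi$, because every $g_j$ is consistent with $S$.

*Step 3.* Let $U=\{F\ne h\}$. From $N$ more trials keep the first $k=\lceil32c_0Vr^2\rceil$ examples in $U$, and apply the learner of Fact 3 to them. Let $h'$ be its output on $U$, and $h$ elsewhere.

Outside $U$ the error of $h'$ is at most $2\xi$. The number $M$ of trials that fall in $U$ is binomial, so $D(U)\,E[1/(M+1)]\le1/N$. Given $U$, the expected error inside $U$ is thus at most $c_0V(D(U)/k+1/N)$. Since $E[D(U)]\le\epsilon+5sr^2/N$, each of the two parts has expectation at most $\epsilon/32+O(V/N)$. $\square$

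**Theorem 3.** *Under the assumptions of this section, there is a prediction algorithm that spends $\mathrm{poly}(I_f,\log t)$ time on trial $t$ and errs there with probability $O(V/t)$. After an expected $O(V\log(1/(\eta\delta)))$ mistakes, its hypothesis has error at most $\eta$ with probability at least $1-\delta$.*

**Proof.** Start with $h_0\equiv0$. In phase $i$, predict with $h_i$ while constructing $h_{i+1}$ by Lemma 5 with $N=20V2^i$. By induction, $E[\mathrm{err}(h_i)]=O(2^{-i})$.

A trial $t$ in phase $i$ satisfies $t\le160V2^i$, which gives the first statement. Each phase has $O(V)$ expected mistakes. Applying Markov's inequality after $\log(1/(\eta\delta))+O(1)$ phases gives the second. $\square$

## 7 Lower Bound

A *black-box booster* is not told the class $C$. It may call the learner any number of times on lists of examples received from the teacher, and it sees the full truth table of each output. Its computation is unlimited, and its hypotheses are arbitrary and may be randomized. The booster of Corollary 1 and the refinement procedure of [B] are of this kind.

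**Theorem 4.** *There is a constant $c$ such that the following holds for all positive integers $V,n,L$ with $\min\{n,L\}\ge c\log(2VL)$. Suppose a black-box booster asks at most*
$$\frac{V\,L\,\min\{n,L\}}{c\log^2(2VL)}$$
*queries. Then there are a class $C$ on $\{0,1\}^n$ of VC-dimension $O(V)$, a learner that returns consistent members of $C$, a target and a distribution on which the booster's error exceeds $2^{-L}$ with probability at least $3/4$.*

By Fact 1(b), this learner has sample size $O(V)$. For constant $\delta$, Corollary 1 is therefore optimal among black-box boosters up to a factor polylogarithmic in $VL$. The theorem says nothing about algorithms that exploit a description of $C$.

**Proof of the Theorem.** Put
$$q=200VL^3,\qquad r=\Big\lfloor\frac L{8\log q}\Big\rfloor,\qquad k=\Big\lfloor\frac{\min\{n,L\}}{8\log q}\Big\rfloor,\qquad\kappa=\frac{2r}q.$$
For large $c$ we have $1\le k\le r$, and the booster asks fewer than $Vrk$ queries. Pad these to $Vrk-1$ queries, and regard the output as a last query that is not answered.

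*The instance.* Give each $x\in\{0,1\}^n$ an independent random type $\sigma(x)$:

- $P_i$ with probability $q^{-k-1}$, for $1\le i\le r$;
- $Q_{i,j}$ with probability $q^{-j}$, for $1\le i\le r$ and $1\le j\le k$;
- $G$ with the remaining probability, which is at least $1-\kappa$.

We identify a type with its set of points, and write $P_{\le i}$, $Q_{i,>j}$ and so on for unions. The target $f$ is the indicator of $P_{\le r}$. Points of $P_i$ have weight $q^{-i}$, all other points have weight $1$, and $D$ is proportional to the weight.

For $1\le i\le r$ and $0\le j\le k$, let $g_{i,j}$ be the indicator of $P_{\le i}\cup Q_{i,>j}$. Let $C$ consist of all functions that differ from some $g_{i,j}$ on at most $2V$ points. It contains $f=g_{r,k}$.

On any $m$ points, the sets $P_{\le i}$ have at most $m+1$ traces. So do the sets $Q_{i,>j}$, since a nonempty trace is determined by a point in it with the least second index. Hence $C$ has at most $(m+1)^2\sum_{t\le2V}\binom mt$ traces, and its VC-dimension is $O(V)$.

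On a sample labeled by $f$, the learner takes the largest $i$ such that the sample has more than $V$ distinct points in $P_{\ge i}$, or $i=1$ if there is none. It then takes the largest $j$ such that the sample has more than $V$ distinct points in $Q_{i,\ge j}$, or $j=0$ if there is none. By maximality, $g_{i,j}$ misclassifies at most $2V$ distinct sample points. The learner returns $g_{i,j}$ corrected on these points. On other realizable samples it returns any consistent member of $C$.

*Stages.* Divide the queries into $rk$ stages of $V$ queries each. Index the stages by the pairs $(i,j)$, with $1\le i\le r$ and $1\le j\le k$, in lexicographic order. At the start of stage $(i,j)$, reveal to the booster

- every set $P_{i'}$ and $Q_{i',j'}$ with $i'<i$,
- every set $Q_{i,j'}$ with $j'<j$, and
- the union $U=P_i\cup Q_{i,\ge j}$.

Also reveal the type of every answer. The *view* consists of this information, the answers and the booster's coins.

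An answer in stage $(i,j)$ is *early* if it lies in $Q_{i,>j}$, or if its type has first index larger than $i$. As long as no answer has been early, the booster holds no point of $P_{>i}$ and at most $V$ points of $Q_{i,\ge j}$. The learner then selects only functions $g_{i',j'}$ with $i'<i$, or with $i'=i$ and $j'<j$. Its outputs are therefore determined by the view, and so is the next query.

Let $\rho\ge q^{-k}$ be the prior probability that a point lies in $U$. Stop the experiment at the first early answer, or at the first stage with $|U|<\rho2^n/2$. Call a view *live* if the experiment has not stopped. Since $2^n\ge q^{8k}$, we have $\rho2^n\ge q^7$. By Chebyshev's inequality, the second kind of stop has probability at most $4rk/q^7$.

*An ideal experiment.* A query is a function $p:\{0,1\}^n\to[0,1]$, giving the probability of predicting $1$. Define $a(x,P_{i'})=(1-p(x))q^{-i'}$, and $a(x,\tau)=p(x)$ for every other type $\tau$. Let $Z=\sum_xa(x,\sigma(x))$. The error of $p$ is at least $Z2^{-n}$. If $Z>0$, the teacher returns $x$ with probability $a(x,\sigma(x))/Z$.

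For a live view, let $\pi$ be the prior law of $\sigma$ conditioned on the revealed sets and types. It is a product law. Put $\bar Z=E_\pi Z$. An *ideal step* answers the query by drawing the pair $(\sigma,x)$ afresh, with probability
$$\pi(\sigma)\,a(x,\sigma(x))/\bar Z.$$
Given $x$ and $\sigma(x)$, the new law of $\sigma$ is $\pi$ conditioned on that type. So in the experiment with ideal steps, $\sigma$ has law $\pi$ given any live view. When $\sigma\sim\pi$, the total variation distance between a real step and an ideal step is $\frac12E_\pi|Z/\bar Z-1|$.

Lemma 6 below gives three estimates for every live view in stage $(i,j)$ and every query:

- **(a)** $\bar Z\ge2^nq^{-i-k-1}/4$;
- **(b)** $E_\pi|Z/\bar Z-1|\le5\kappa$;
- **(c)** an ideal step gives an early answer with probability at most $10\kappa$.

By (b) and induction on the queries, the laws of $(\sigma,\text{view})$ in the two experiments are within distance $5\kappa Vrk$.

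Consider the event that some answer is early, or that the output is reached with $Z<\bar Z/2$. By (c), (b) and Markov's inequality, it has probability at most $10\kappa Vrk$ in the ideal experiment. The real experiment therefore reaches the output with $Z\ge\bar Z/2$, except with probability
$$15\kappa Vrk+\frac{4rk}{q^7}\le\frac{30VL^3}q+\frac4{q^6}<\frac14.$$
By (a), the error of such an output is at least
$$q^{-r-k-1}/8\ge q^{-4r}\ge2^{-L/2}.$$
By averaging, this happens with probability at least $3/4$ for some fixed $\sigma$. $\square$

**Lemma 6.** *Estimates (a), (b) and (c) hold.*

**Proof.** Call a point *open* if its type has not been revealed. Under $\pi$, an open point in $U$ has type $Q_{i,j}$ with probability at least $1-2/q\ge1-\kappa$. An open point outside $U$ has type $G$ with probability at least $1-\kappa$.

(a) At most $Vrk\le q$ answers have been given, so $U$ contains at least $\rho2^n/4$ open points. Each is negative with probability at least $1/2$, and lies in $P_i$ with probability $q^{-k-1}/\rho\le1/q$. Whatever the value of $p(x)$, each therefore contributes at least $q^{-i-k-1}/\rho$ to $\bar Z$.

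(b) Write $Z=Z_0+Z^-+Z^+$. Here $Z_0$ is the fixed contribution of the points that are not open, and $Z^-$ and $Z^+$ come from the open negative and open positive points.

Let $M=\sum_{x\text{ open}}p(x)$. Then $Z^-\le M$ and $EZ^-\ge(1-\kappa)M$. Hence $M\le2\bar Z$, and
$$E|Z^--EZ^-|\le2\kappa M\le4\kappa\bar Z.$$

The variable $Z^+$ is a sum of independent terms in $[0,q^{-i}]$, so its variance is at most $q^{-i}\bar Z$. By (a), $q^{-i}/\bar Z\le4q^{k+1}2^{-n}\le4q^{-6}$. Hence
$$E|Z^+-EZ^+|\le2q^{-3}\bar Z\le\kappa\bar Z.$$

(c) Only open points can give early answers. The probability of a negative early answer is at most $\kappa M/\bar Z\le2\kappa$.

For $i'>i$, an open point has type $P_{i'}$ with probability at most $2q^{-k-1}$. Also $\sum_{i'>i}q^{-i'}\le2q^{-i-1}$. By (a), the probability of a positive early answer is at most
$$4\cdot2^nq^{-i-k-2}/\bar Z\le16/q\le8\kappa.\qquad\square$$

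## 8 Open Problems

1. Theorem 2 settles the dependence on $\eta$, but its coefficient is a large polynomial, while the lower bound of [B] has coefficient $V$. What is the best coefficient achievable in polynomial time on real domains?
2. Remove the logarithmic factors between Corollary 1 and Theorem 4.
3. Under a standard cryptographic assumption, does the bound of Theorem 4 hold against all polynomial-time algorithms?

## References

[AD17] D. Angluin and T. Dohrn. The power of random counterexamples. ALT 2017.

[AHLZ24] I. Aden-Ali, M. M. Høgsgaard, K. G. Larsen and N. Zhivotovskiy. Majority-of-three: the simplest optimal learner? COLT 2024. arXiv:2403.08831.

[B] N. H. Bshouty. A booster for the PAExact model. Manuscript, Technion.

[B04] N. H. Bshouty. Polynomial time prediction strategy with almost optimal mistake probability. COLT 2004, 64–76.

[B94] A. Blum. Separating distribution-free and mistake-bound learning models over the Boolean domain. *SIAM J. Comput.* 23(5), 1994.

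[BEHW89] A. Blumer, A. Ehrenfeucht, D. Haussler and M. K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM* 36(4), 1989.

[BG02] N. H. Bshouty and D. Gavinsky. PAC = PAExact and other equivalent models in learning. FOCS 2002.

[BJT02] N. H. Bshouty, J. Jackson and C. Tamon. Exploring learnability between exact and PAC. COLT 2002.

[BLMMN26] M. Braverman, R. Livni, Y. Mansour, S. Moran and K. Nissim. Learning from equivalence queries, revisited. arXiv:2604.04535, 2026.

[CS11] N. Cesa-Bianchi and O. Shamir. Efficient online learning via randomized rounding. NIPS 2011.

[DLS14] A. Daniely, N. Linial and S. Shalev-Shwartz. From average case complexity to improper learning complexity. STOC 2014.

[F95] Y. Freund. Boosting a weak learning algorithm by majority. *Information and Computation* 121, 1995.

[GHMS23] S. Goel, S. Hanneke, S. Moran and A. Shetty. Adversarial resilience in sequential prediction via abstention. NeurIPS 2023.

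[GJ95] P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18, 1995.

[GU21] G. Głuch and R. Urbanke. Adversarial robustness: what fools you makes you stronger. arXiv:2102.05475, 2021.

[H16] S. Hanneke. The optimal sample complexity of PAC learning. *JMLR* 17, 2016.

[H25] M. M. Høgsgaard. Efficient optimal PAC learning. ALT 2025. arXiv:2502.03620.

[HLW94] D. Haussler, N. Littlestone and M. K. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Information and Computation* 115, 1994.

[KL18] P. K. Kothari and R. Livni. Improper learning by refuting. ITCS 2018.

[RSS12] A. Rakhlin, O. Shamir and K. Sridharan. Relax and randomize: from value to algorithms. NIPS 2012.

[S90] R. E. Schapire. The strength of weak learnability. *Machine Learning* 5(2), 1990.

[V17] S. Vadhan. On learning vs. refutation. COLT 2017.

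[V84] L. G. Valiant. A theory of the learnable. *Comm. ACM* 27(11), 1984.

[VC71] V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* 16(2), 1971.

[VV86] L. G. Valiant and V. V. Vazirani. NP is as easy as detecting unique solutions. *Theoret. Comput. Sci.* 47, 1986.
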